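\documentclass[runningheads]{llncs}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{amssymb,amsmath}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\COMP}{\textsc{Comp}\xspace}
\newcommand{\CENTER}{\textsc{Center}\xspace}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\vece}{\mathbf{e}}
\newcommand{\vecg}{\mathbf{g}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\vecs}{\mathbf{s}}
\newcommand{\vect}{\mathbf{t}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}

\begin{document}

\title{A Subquadratic Deterministic Bound for Online Balanced Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Online balanced graph repartitioning asks for a partition of $n$ nodes into
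$\ell$ clusters of exactly $k=n/\ell$ nodes, adapted online to requests between
pairs of nodes. Serving a request across clusters costs one unit, and so does
moving a node.

The general upper bounds on the competitive ratio are $O(n^2)$ and
$\ell\cdot 2^{O(k)}$, and the second one helps only when $k=O(\log\ell)$. For
larger clusters, the quadratic barrier has been broken only for $\ell=2$, by a
randomized $\tilde O(n^{7/4})$-competitive algorithm. We give a deterministic
algorithm with ratio $\tilde O(\min\{n^{11/7},\,k^{5/3}\ell^{3/2}\})$ for all
$k$ and $\ell$. It handles arbitrary requests and needs no resource
augmentation. As with the earlier general bounds, the running time is not
restricted.

The main step is a statement about partitions alone: among sufficiently many
balanced partitions, one can be cheaply modified to keep together every pair
of nodes that all the others keep together. We prove it using sunflowers and
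short integer relations found in Kikuchi graphs.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{online balanced graph repartitioning problem} of
Avin et al.~\cite{AvLoPS16}. A set of $n=k\cdot\ell$ nodes is spread over
$\ell$ clusters, with exactly $k$ nodes in each. Pairs of nodes ask to
communicate, one pair at a time. A request costs one unit if its two nodes are
in different clusters, and nothing otherwise. Between requests, an algorithm
may rearrange the nodes at unit cost per moved node, provided that all clusters
end up full again.

The problem models the placement of virtual machines on servers. Traffic
between servers loads the network, and so does the migration that would avoid
this traffic. Since future traffic is unknown, an algorithm is judged by its
competitive ratio, that is, by comparing its cost with the cost of an optimal
offline solution \OPT.

\subsection{Component-Based Approach}

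The basic algorithm for the problem, \COMP~\cite{AvLoPS16}, works in phases. It
views the requests of a phase as edges of a graph and keeps each connected
component within one cluster. The phase ends when this becomes impossible,
which certifies that \OPT has paid at least $1$. Components are merged fewer
than $n$ times per phase, and each merge forces at most $n$ moves. The ratio is
therefore $O(n^2)$.

Bienkowski, B\"ohm, Kouteck\'y, Rothvo\ss, Sgall, and Vesel\'y~\cite{BBKRSV21}
showed that $2^{O(k)}$ moves per merge suffice, which gives the ratio
$\ell\cdot 2^{O(k)}$. They describe a packing by its component sizes and find
a short integer relation between cluster configurations in a Graver basis.
Once $k$ exceeds a constant multiple of $\log\ell$, their estimate is weaker
than the trivial one.

\subsection{Related Work}

For $k\ge3$, no deterministic algorithm has ratio $o(k\cdot\ell)$
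\cite{PaPaSc21}, so the bound of~\cite{BBKRSV21} is optimal for every constant
$k\ge 3$. For $k=2$ the ratio is constant~\cite{AvBLPS20,PaPaSc21}.

At the other extreme lies online bisection, the case $\ell=2$. Bienkowski and
Schmid~\cite{BieSch24} gave a randomized algorithm for it with ratio
$\tilde O(n^{23/12})$, improved to $O(n^{7/4}\log^{1/4}n)$ in the revised
version of their paper. Their algorithm combines frequent cheap remappings
with rare expensive ones, and eventually samples from the partitions that are
still feasible. We are not aware of a published subquadratic bound for large
clusters that is deterministic or that allows $\ell\ge3$.

Much better ratios are known for relaxed models. If the online clusters may
hold $(1+\epsilon)k$ nodes for a fixed $\epsilon>0$, then the ratio
$O(k\ell\log k)$ is achievable deterministically~\cite{RajWas22}. Other
results restrict the input, either to requests consistent with one hidden
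partition~\cite{HeNeRS21,PaPaSc21} or, together with augmentation, to the
edges of a ring~\cite{RaScZa23,BaBiET26}.

\subsection{Our Contribution}

We consider the problem without any relaxation and present a deterministic
algorithm \CENTER with competitive ratio
\[
  n^{3/2}\cdot\min\{k^{1/6},\,n^{1/14}\}\cdot\log^{O(1)}n
  \;=\;\tilde O\bigl(\min\{k^{5/3}\ell^{3/2},\;n^{11/7}\}\bigr).
\]
This is polynomially smaller than $n^2$ for all $k$ and $\ell$. For $\ell=2$,
it improves on the randomized bound of~\cite{BieSch24} without using
randomness. Compared with~\cite{BBKRSV21}, it replaces $2^{O(k)}$ by $k^{5/3}$
at the price of a factor $\sqrt\ell\cdot\log^{O(1)}n$. Our bound is thus the
stronger one when $\ell=2^{o(k)}$, while theirs remains stronger for constant
$k$. We do not claim that the exponent $11/7$ is optimal. \CENTER uses
exhaustive search and does not run in polynomial time.

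Our algorithm does not try to make every partition cheap to repair. It keeps a
probability distribution that estimates the position of \OPT, and it chooses a
partition that stays cheap to repair until the requests have refuted a
noticeable part of this distribution. The existence of such a partition
reduces to the combinatorial statement from the abstract, whose proof takes up
most of the paper.

Several ingredients are borrowed. The distribution is maintained by
multiplicative weights with weight sharing~\cite{LitWar94,HerWar98}. Encoding
a remapping as an integer relation between sizes follows~\cite{BBKRSV21}, and
the interplay of cheap and expensive remappings appears in~\cite{BieSch24}.
\autoref{lem:order} is a form of the density bound for one-inclusion
graphs~\cite{HaLiWa94}. Using sunflowers to obtain disjoint sets with equal
sums is an idea of Erd\H{o}s and S\'ark\"ozy~\cite{ErdSar92}. Finally,
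\autoref{lem:kikuchi} is a signed variant of the hypergraph Moore
bound~\cite{GuKoMa22}; its proof adapts the counting of rainbow walks in
Kikuchi graphs by Hsieh et al.~\cite{HKMMS24}.

\section{Preliminaries}

We assume that $k,\ell\ge2$ and write $\lambda=\lceil\log_2n\rceil\ge2$. The
notation $\tilde O$ hides powers of $\lambda$. A mapping of nodes to clusters
is \emph{valid} if it assigns $k$ nodes to every cluster, and $\dist(x,y)$ is
the number of nodes on which mappings $x$ and $y$ differ. An input consists of
a valid initial mapping and a sequence of requests. The online algorithm first
pays for a request and may then switch from its mapping $x$ to any valid
mapping $y$, at cost $\dist(x,y)$. An algorithm \ALG is \emph{$r$-competitive}
if $\ALG(I)\le r\cdot\OPT(I)+r_0$ for all inputs $I$, where $r_0$ may depend
only on $k$ and~$\ell$.

A mapping \emph{respects} a set $K$ of node pairs if it separates no pair of
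$K$. For a distribution $\nu$ on valid mappings, $\nu[K]$ is the probability
that a mapping drawn from $\nu$ does \emph{not} respect $K$.

We use three standard results.
\begin{itemize}
\item \emph{Sunflower lemma}~\cite{ErdRad60}. Any family of more than
$r!\,(L-1)^r$ distinct $r$-element sets contains $L$ sets whose pairwise
intersections are all equal.
\item \emph{Haxell's theorem}~\cite{Haxell01}. If the vertices of a graph with
maximum degree at most $d\ge1$ are partitioned into classes of size at least
$2d$, then some independent set contains a vertex of every class.
\item \emph{Chernoff bounds}. If $Z$ is a sum of independent $0/1$ variables
with mean $\zeta$, then $\Pr[Z\le\zeta/2]\le\mathrm{e}^{-\zeta/8}$, and
$\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\zeta$.
\end{itemize}

\section{Algorithm CENTER and Its Analysis}

The algorithm has one parameter, which has to satisfy the following property.

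\begin{definition}[Repair bound]
A positive integer $R$ is a \emph{repair bound} if for every sequence
$x_1,\dots,x_R$ of valid mappings, there are an index $i$ and a valid mapping
$y$ such that $\dist(x_i,y)\le R$, and $y(u)=y(v)$ whenever $x_j(u)=x_j(v)$
for all $j\ne i$.
\end{definition}

Fix a repair bound $R$ and let $\delta=1/(4R)$. A valid mapping $x$ is a
\emph{center} of a distribution $\nu$ if every set $K$ with $\nu[K]\le\delta$
is respected by some valid mapping within distance $R$ of $x$.

\begin{lemma}
\label{lem:center}
Every distribution $\nu$ on valid mappings has a center.
\end{lemma}

\begin{proof}
Suppose not. Then for each valid $x$ we can fix a set $K(x)$ with
$\nu[K(x)]\le\delta$ that is respected by no valid mapping within distance $R$
of $x$. Draw $x_1,\dots,x_{2R}$ independently from $\nu$. Call an ordered pair
$(i,j)$ with $i\ne j$ \emph{bad} if $x_j$ does not respect $K(x_i)$. The
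expected number of bad pairs is less than $4R^2\delta=R$. Take an outcome with
fewer than $R$ bad pairs, delete one index of each, and keep $R$ of the
remaining mappings. The definition of a repair bound, applied to them, gives
an index $i$ and a valid mapping within distance $R$ of $x_i$ that respects
$K(x_i)$. This is a contradiction.
\qed
\end{proof}

\CENTER keeps a weight $w(x)$ for each valid mapping $x$. Initially, the
initial mapping has weight $1$ and all others have weight $0$. The input is
split into \emph{phases}, and phases are split into \emph{stages}. Weights are
fixed within a phase. Let $\mu$ be the distribution proportional to them, and
let $K$ be the set of pairs requested so far in the phase.

To start a stage, \CENTER lets $\nu$ be $\mu$ conditioned on respecting the
current~$K$. It picks a center $z$ of $\nu$ and moves to a valid mapping that
respects $K$ and is within distance $R$ of $z$. Such a mapping exists because
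$\nu[K]=0$. In the very first stage, the initial mapping is a center and no
move is needed. After serving a request and adding it to $K$, \CENTER executes
the first applicable rule, if any.

\begin{enumerate}
\item If $\mu[K]\ge1/2$, the phase ends. The weights are replaced by
\[
  w'(y)=\sum_x w(x)\cdot\beta^{\kappa(x,y)},\qquad \beta=1/(10n^2).
\]
Here $\kappa(x,y)=\dist(x,y)$ for $x\ne y$, while $\kappa(x,x)$ is $0$ if $x$
respects $K$ and $1$ otherwise. Then $K$ is emptied, and a new phase and stage
start.
\item If $\nu[K]>\delta$, a new stage starts.
\item If the current mapping does not respect $K$, then \CENTER moves to a
valid mapping that respects $K$ and is within distance $R$ of $z$.
\end{enumerate}

\begin{lemma}
\label{lem:ratio}
If $R$ is a repair bound, then \CENTER is $O(nR\log n)$-competitive.
\end{lemma}

\begin{proof}
We first bound the cost of a phase. Before each request, the mapping of
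\CENTER respects $K$. Hence a request with non-zero cost joins two connected
components of the graph $K$, and there are at most $n-1$ such requests. Only
they can trigger Rule~3, which costs at most $2R$. In a stage ended by Rule~2,
the value $1-\mu[K]$ is multiplied by less than $1-\delta$, yet it stays above
$1/2$. So Rule~2 is applied at most $(\ln2)/\delta<3R$ times. Rules~1 and~2
cost at most $n$ each, and the whole phase costs $O(nR)$.

Next, we bound the number $P$ of completed phases. At most
$(n\ell)^d\le n^{2d}$ mappings are at distance $d$ from a given $x$. Thus
$\sum_{y\ne x}\beta^{\kappa(x,y)}\le\sum_{d\ge1}10^{-d}=1/9$. When a phase
ends, at most half of the weight is on mappings that respect $K$. The total
weight is therefore multiplied by at most $1/2+\beta+1/9\le3/4$.

On the other hand, if \OPT starts a phase in $x$ and finishes it in $y$, then
it pays at least $\kappa(x,y)$ in this phase. By induction, after $P$ phases
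the mapping of \OPT has weight at least $\beta^{\OPT(I)}$. Hence
$\beta^{\OPT(I)}\le(3/4)^P$, that is, $P=O(\log n)\cdot\OPT(I)$. The
unfinished phase contributes only to the additive term.
\qed
\end{proof}

It remains to find a small repair bound. Randomness is used below only in
existence proofs.

\subsection{Analyzing a Repair}

Fix $R>\lambda$ and valid mappings $x_1,\dots,x_R$. We call the indices
$1,\dots,R$ \emph{colors}. An \emph{atom} is a maximal set of nodes on which
every $x_j$ is constant, and the \emph{code} of an atom $v$ is
$(x_1(v),\dots,x_R(v))$. A \emph{line of color $i$} is a maximal set of at
least two atoms whose codes agree outside coordinate $i$. Lines of one color
are disjoint. Our task is to find a color $i$ and a valid mapping close to
$x_i$ that splits no atom and keeps each line of color $i$ in one cluster.

\begin{lemma}
\label{lem:order}
The atoms can be ordered so that each of them lies on at most $\lambda$ lines
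that contain a later atom.
\end{lemma}

\begin{proof}
We claim that if every atom of a non-empty set $U$ lies on at least $d$ lines
containing another atom of $U$, then $|U|\ge2^d$. This is trivial for $d=0$.
For $d\ge1$, split $U$ according to a coordinate $j$ that is not constant on
$U$. Lines of other colors are not split, and an atom lies on at most one line
of color $j$. So there are at least two classes, each satisfying the
hypothesis for $d-1$, and the claim follows by induction.

Consequently, every non-empty $U$ has an atom on at most $\lambda$ such lines.
Repeatedly removing such an atom gives the order.
\qed
\end{proof}

The last atom of a line is its \emph{head}. The other atoms of the line are
\emph{children} of the head, and as such they have the color of the line. Each
atom is a child of at most $\lambda$ heads.

A head may be too large to move, or it may have children of very many colors.
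We deal with both difficulties by reserving room for its children. We process
the atoms in order and give each atom $v$ a \emph{volume} $\vol(v)$. The
volume of a set of atoms is the sum of their volumes.

\begin{definition}[Bundle]
A \emph{bundle} of $v$ consists of $L=6\lambda^2$ disjoint non-empty sets of
children of $v$, called \emph{parts}. Each part has at most $\lambda$ atoms,
all parts have the same volume, and all children in the bundle have distinct
colors. The common volume of the parts is the \emph{capacity} of the bundle.
\end{definition}

When processing $v$, we form bundles out of its children, using each child at
most once, for as long as possible. We then let $\vol(v)$ be the number of
nodes in $v$ plus the capacities of all its bundles.

\begin{lemma}
\label{lem:bundles}
The total volume of all atoms is at most $2n$. For each atom, the children
outside its bundles have fewer than $48\lambda^4$ distinct colors.
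\end{lemma}

\begin{proof}
The capacities at $v$ sum to at most a $1/L$ fraction of the volume of its
children. So the total volume $T$ of any prefix of the order satisfies
$T\le n+\lambda T/L$, which gives $T\le2n$.

Suppose that $B=48\lambda^4=8\lambda^2L$ unbundled children of $v$ have
distinct colors. The number of their $\lambda$-element subsets is at least
$(B/\lambda)^\lambda=8^\lambda(\lambda L)^\lambda>2n\cdot\lambda!\,L^\lambda$.
Hence more than $\lambda!\,L^\lambda$ of these subsets have the same volume.
By the sunflower lemma, $L$ of them have equal pairwise intersections.
Removing the common intersection from each yields another bundle, a
contradiction.
\qed
\end{proof}

If a line has unbundled children, then they and the head form a
\emph{remnant}, whose color is that of the line. Parts and remnants are
jointly called \emph{groups}; groups of different origin are regarded as
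distinct even if they are equal as sets. The colors of a part are the colors
of its children. Groups have the following properties.

\begin{description}
\item[(G1)] A group has at most $\lambda$ colors. If $j$ is not one of them,
then $x_j$ is constant on the group together with its head.
\item[(G2)] Each atom lies in at most $\Gamma=49\lambda^4$ groups, of which at
most $\lambda$ are parts. Thus the volumes of all groups sum to at most
$2\Gamma n$.
\item[(G3)] A group meets at most $\lambda$ parts of any bundle. Indeed, a
part has at most $\lambda$ atoms. A remnant contains at most one atom of the
bundle, since two such atoms differ in two coordinates.
\item[(G4)] Remnants of the same color are disjoint.
\end{description}

We now turn repairs into a packing problem. Every bundle gives its head a
\emph{pocket} with the capacity of that bundle. A \emph{container} is a pocket
or a cluster, the latter having capacity $k$.

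\begin{definition}[Layout]
A \emph{layout} assigns each atom to a container so that the total volume
assigned to every container equals its capacity.
\end{definition}

\begin{lemma}
\label{lem:layout}
Every layout induces a valid mapping in which an atom placed in a pocket of
$v$ is in the same cluster as $v$. If two layouts differ only on a set $U$ of
atoms, then the induced mappings are at distance at most $\vol(U)$.
\end{lemma}

\begin{proof}
An atom in a pocket of $v$ has smaller volume than $v$. Hence the relation
``lies in a pocket of'' forms a forest whose roots are assigned to clusters.
As the pockets are full, induction on volume shows that the subtree of $v$
contains exactly $\vol(v)$ nodes. Mapping each tree to the cluster of its root
thus puts $k$ nodes in every cluster. A node can change its cluster only if,
in the first layout, it lies in the subtree of an atom of $U$.
\qed
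\end{proof}

\begin{lemma}
\label{lem:fillers}
Let $i$ be a color, and let $Z$ be a set of atoms that meets at most
$3\lambda^2$ parts of each bundle. Then $x_i$ is induced by a layout in which
no atom of $Z$ is in a pocket. Moreover, every group has volume at most $k$.
\end{lemma}

\begin{proof}
In each bundle, discard the parts that meet $Z$, and the part of color $i$ if
there is one. At least $2\lambda^2$ parts remain. By (G2), a part meets at
most $\lambda^2$ other parts. By Haxell's theorem, we can choose one remaining
part from each bundle so that the chosen parts are disjoint. Put each chosen
part into the pocket of its bundle, and each other atom $v$ into cluster
$x_i(v)$.

The pockets are full, so we get a forest as in the previous proof. By (G1),
$x_i$ is constant on each tree. Thus every cluster receives volume $k$, and we
have a layout that induces $x_i$.

Given a group $Q$, apply this with $Z=Q$, as (G3) permits, and with a color
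$i$ that $Q$ does not have. All atoms of $Q$ are then assigned directly to one
cluster, so $\vol(Q)\le k$.
\qed
\end{proof}

To keep track of sizes, we use vectors indexed by positive integers, with unit
vectors $\vece_a$. Let $\vecg_{a,b}=\vece_{a+b}-\vece_a-\vece_b$, and let
$\calM$ be the set of all finite sums of such vectors, including the empty
sum. For a set $Q$ of atoms, let
\[
  \vecu(Q)=\sum_{v\in Q}\vece_{\vol(v)}
  \qquad\text{and}\qquad
  \vecg(Q)=\vece_{\vol(Q)}-\vecu(Q).
\]

\begin{lemma}
\label{lem:split}
Suppose that we have $s_a$ slots and $t_a$ items of each size $a$. If
$\vecs-\vect\in\calM$, then the items can be packed so that they fill all
slots exactly.
\end{lemma}

\begin{proof}
We use induction on the number of summands of $\vecs-\vect$. If there are
none, then $\vecs=\vect$. Otherwise, take a summand $\vecg_{a,b}$ with the
largest $a+b$. No summand is negative in coordinate $a+b$, so there is a slot
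of size $a+b$. Cutting it into slots of sizes $a$ and $b$ removes this
summand.
\qed
\end{proof}

For each group $Q$, fix a binary tree of depth at most $\lambda$ whose leaves
are the atoms of $Q$. An internal vertex $f$ of this tree is a \emph{merge} of
$Q$. If the leaves of its two subtrees have volumes $a$ and $b$, then $f$ has
\emph{size} $a+b$ and vector $\vecg_f=\vecg_{a,b}$. The vectors of the merges
in a subtree with leaf set $Q'$ sum to $\vecg(Q')$. The sizes of all merges of
$Q$ sum to at most $\lambda\cdot\vol(Q)$. Since there are at most $\lambda n$
child--head pairs, there are at most $\lambda n<2^{2\lambda}$ groups, and the
same bound holds for bundles and for merges.

\begin{definition}[Backup]
A \emph{backup} of a merge $f$ is a set $A$ of other merges such that
$\sum_{f'\in A}\vecg_{f'}-\vecg_f\in\calM$.
\end{definition}

A merge of a group that has color $i$ is called an \emph{$i$-demand}. The next
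lemma shows that backups for all $i$-demands suffice to repair $x_i$.

\begin{lemma}
\label{lem:realize}
Fix a color $i$ whose groups have total volume at most $W$. Let $\calA$ be a
family of pairwise disjoint groups without color $i$, whose union meets at
most $3\lambda^2$ parts of each bundle. Assume that the $i$-demands have
pairwise disjoint backups made of merges of groups in $\calA$, and that the
sizes of all merges in these backups sum to at most $D$. Then some valid
mapping within distance $2W+D$ of $x_i$ splits no atom and keeps each line of
color $i$ in one cluster.
\end{lemma}

\begin{proof}
Start with the layout given by \autoref{lem:fillers} for $Z=\bigcup\calA$.
Call a merge \emph{used} if it belongs to one of the backups. Let $\calN$
consist of the leaf sets of the used merges that have no used ancestor. These
sets are disjoint, and by (G1) each of them is assigned directly to a single
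cluster.

Below, $b$ ranges over the bundles that contain a child of color $i$. We
denote this child by $z_b$, its part by $P_b$, and the current content of the
pocket of $b$ by $F_b$. Similarly, $Q$ ranges over the remnants of color $i$.
The atoms $z_b$ are distinct and lie in none of these remnants, because an
atom is on at most one line of color $i$.

Let $U$ be the union of all sets $N\in\calN$, $F_b$, $\{z_b\}$, and $Q$. Take
the atoms of $U$ out of their containers. We regard the freed space as one
slot of size $\vol(N)$ for each $N\in\calN$, the empty pocket of each $b$, and
one slot of size $\vol(v)$ for each other atom $v\in U$. Put each $z_b$ into
the pocket of $b$. Cut the rest of this pocket into slots whose sizes are the
volumes of the atoms of $P_b\setminus\{z_b\}$. The slots are now described by
\[
  \vecs=\vecu(U)+\sum_{N\in\calN}\vecg(N)
   +\sum_b\bigl(\vecu(P_b)-\vece_{\vol(z_b)}-\vecu(F_b)\bigr).
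\]
Treat each remnant $Q$ as one item, and every other unplaced atom as an item
of its own. The items are described by
\[
  \vect=\vecu(U)-\sum_b\vece_{\vol(z_b)}+\sum_Q\vecg(Q).
\]
As $\vol(P_b)=\vol(F_b)$, we have
$\vecu(P_b)-\vecu(F_b)=\vecg(F_b)-\vecg(P_b)$. The sets $P_b$ and $Q$ are
exactly the groups that have color $i$, and therefore
\[
  \vecs-\vect=\sum_b\vecg(F_b)
   +\Bigl(\sum_{N\in\calN}\vecg(N)-\sum_{f\text{ used}}\vecg_f\Bigr)
   +\Bigl(\sum_{f\text{ used}}\vecg_f-\sum_{f\text{ $i$-demand}}\vecg_f\Bigr).
\]
The first term is in $\calM$. The second is the sum of the vectors of the
unused merges that lie below used ones. The third is in $\calM$ because the
backups are disjoint. Hence \autoref{lem:split} completes the layout.

In the new layout, every line of color $i$ has its bundled children in pockets
of its head, and its other children in the same container as the head. So the
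induced mapping keeps the line in one cluster. By \autoref{lem:layout}, its
distance from $x_i$ is at most
$\vol(U)\le D+2\sum_b\vol(P_b)+\sum_Q\vol(Q)\le D+2W$.
\qed
\end{proof}

\subsection{Using Kikuchi Graphs}

The vector of a merge has at most three non-zero entries. This sparsity forces
short relations in every large set of merges. A parameter $h$ trades the size
of the set against the length of the relation.

\begin{lemma}
\label{lem:kikuchi}
There is an absolute constant $C$ such that, for all positive integers $h$ and
$s\le n$, any set of at least $C\lambda s\,(1+\sqrt{s/h})$ merges of size at
most $s$ contains a merge together with a backup of it that has at most
$12h\lambda$ merges.
\end{lemma}

\begin{proof}
We identify each merge with its pair $(a,b)$. If two merges have the same
pair, then one is a backup of the other. So we assume that the pairs are
distinct, which for large $C$ implies $s\ge16$. Decreasing $h$ to
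$\lfloor s/16\rfloor$ if necessary, we may assume that $h\le s/16$ and that
the number of merges is $N\ge(C/6)\lambda s\sqrt{s/h}$. Let
$q=\lfloor\sqrt{s/h}\rfloor$. Then $q\ge4$, $q\ge\frac34\sqrt{s/h}$, and
$qh\le s/4$.

Split the merges of each size into \emph{buckets} of exactly $q$ merges. Fewer
than $qs\le N/2$ merges are left over, so there are at least $N/(2q)$ buckets.
Within a bucket, the first coordinates are distinct, and so are the second
coordinates.

We define a multigraph on $\Omega=[s]^h\times[s]^h$ whose edges are labeled by
buckets. A vertex $(X,Y)$ has an edge labeled by a given bucket if all of the
following hold.
\begin{itemize}
\item Exactly one position of $X$ holds a first coordinate of the bucket, say
that of $f=(a,b)$.
\item Exactly one position of $Y$ holds a second coordinate of the bucket, say
that of $f'=(a',b')$.
\item The merges $f$ and $f'$ are different.
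\end{itemize}
The other endpoint is obtained by replacing $a$ with $a'$ in $X$, and $b'$
with $b$ in~$Y$. The same rule applied at that endpoint leads back, so the
edges with one label form a matching. Let
$\Phi(X,Y)=\sum_j\vece_{X_j}-\sum_j\vece_{Y_j}$. Since $a+b=a'+b'$, traversing
the edge from $(X,Y)$ changes $\Phi$ by $\vecg_f-\vecg_{f'}$.

A uniformly random vertex has an edge with a given label with probability
\[
  h^2\cdot\frac{q(q-1)}{s^2}\cdot\Bigl(1-\frac qs\Bigr)^{2h-2}
  \ge\frac38\cdot\frac{h^2q^2}{s^2}.
\]
Hence the average degree is at least
$\frac3{16}Nqh^2/s^2\ge\frac{3C}{128}h\lambda$. Let $t=3h\lambda$, so that
$|\Omega|<2^t$. For large $C$ the average degree is at least $128t$, and we
may pass to a subgraph of minimum degree at least $64t$.

Give each merge $f$ an independent uniform sign $\sigma_f\in\{-1,1\}$. We
\emph{allow} the above traversal from $(X,Y)$ if $\sigma_f=1$ and
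$\sigma_{f'}=-1$. The edges at a vertex have different labels, so they are
allowed independently, each with probability $1/4$. By the Chernoff bound, a
vertex has fewer than $8t$ allowed outgoing edges with probability at most
$\mathrm{e}^{-2t}$. By the union bound, we can fix signs for which this
happens at no vertex.

From a fixed vertex, there are now at least $(7t)^t$ allowed walks of length
$t$ with distinct labels. Such a walk involves a set $E$ of $2t$ merges, and
it changes $\Phi$ by $\sum_{f\in E}\sigma_f\vecg_f$. The set $E$ determines
the labels, and a walk is determined by the order of its labels. So at most
$t!\le t^t$ walks share the same $E$, and there are at least $7^t>|\Omega|$
different sets. Two walks with different sets $E$ and $E'$ must therefore end
at the same vertex, which gives
\[
  \sum_{f\in E\setminus E'}\sigma_f\vecg_f
  =\sum_{f\in E'\setminus E}\sigma_f\vecg_f.
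\]
Rearranging, we obtain disjoint sets $A$ and $A'$ with $A'\ne\emptyset$,
$|A|\le4t$, and $\sum_{f\in A}\vecg_f=\sum_{f\in A'}\vecg_f$. Then $A$ is a
backup of every merge in $A'$.
\qed
\end{proof}

\subsection{Finding Disjoint Backups}

\autoref{lem:realize} needs backups for all demands of one color at once, and
they must come from disjoint groups. We obtain them by sampling. From now on,
\[
  m=\min\{k,\,n^{3/7}\},\qquad h=\lceil m^{1/3}\rceil,\qquad
  R=\lceil\lambda^c\cdot\sqrt n\cdot m^{1/6}\rceil,
\]
where $c$ is a sufficiently large absolute constant. Constants hidden in
$O(\cdot)$ below do not depend on $c$. As $\lambda\ge2$, they can be absorbed
by increasing $c$. A backup is \emph{short} if it has at most $12h\lambda$
merges.

A part meets few other groups, but a remnant may meet many. The following
analogue of \autoref{lem:order} lets us control the overlaps between remnants
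through their colors.

\begin{lemma}
\label{lem:remnants}
The remnants can be ordered so that each of them meets later remnants of at
most $\Gamma+2\lambda$ colors.
\end{lemma}

\begin{proof}
We claim that if each member of a non-empty family of remnants meets other
members of at least $\Gamma+d$ colors, then the family has at least $2^d$
members. This is trivial for $d=0$. For $d\ge1$, take a member $Q$, say of
color~$j$. Discard the members of color $j$. Coordinate $j$ is constant on
each remaining member, so we can classify them by its value. Members that meet
are in the same class, and thus each class satisfies the hypothesis for $d-1$.
By (G2) and (G4), $Q$ is met by remaining members in two different atoms.
These atoms differ in coordinate $j$, so there are at least two classes. The
claim follows by induction.

There are fewer than $2^{2\lambda}$ remnants. Hence every non-empty family has
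a member that meets at most $\Gamma+2\lambda$ colors, and repeatedly removing
such a member gives the order.
\qed
\end{proof}

We introduce one \emph{switch} for each color and one for each group. Every
group $Q$ gets two disjoint sets of switches.
\begin{itemize}
\item If $Q$ is a part, then $\on(Q)$ contains just the switch of $Q$, and
$\off(Q)$ contains the switches of all other groups that meet $Q$.
\item If $Q$ is a remnant, then $\on(Q)$ contains the switches of $Q$ and of
its color, and $\off(Q)$ contains the switches of the colors of the later
remnants that meet~$Q$.
\end{itemize}
Given a setting of the switches, $Q$ is \emph{active} if all switches in
$\on(Q)$ are on and all switches in $\off(Q)$ are off. By construction, active
groups are pairwise disjoint. Let $X(Q)$ consist of $\on(Q)$, $\off(Q)$, and
the switches of the colors of $Q$. By (G1), (G2), and \autoref{lem:remnants},
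$|X(Q)|\le\Delta$, where $\Delta=2\lambda\Gamma=O(\lambda^5)$.

The \emph{load} of a switch is the total volume of the groups $Q$ for which it
belongs to $X(Q)$. A switch is \emph{light} if its load is at most
\[
  W=4\lambda\Gamma\Delta\cdot n/R=O(\lambda^{10-c}\cdot\sqrt n\cdot m^{-1/6}).
\]
A group $Q$ is \emph{light} if all switches in $\on(Q)$ are light. A color is
\emph{eligible} if its own switch and the switches of all its groups are
light. All groups of an eligible color are light, and their total volume is at
most $W$.

The loads sum to at most $2\Gamma\Delta n$, so at most $R/(2\lambda)$ switches
are not light. Each of them makes at most $\lambda$ colors ineligible. Thus
\emph{at least $R/2$ colors are eligible}.

By \autoref{lem:fillers}, a light group has volume at most $\min\{k,W\}$. This
is at most~$m$, because for $m=n^{3/7}$ we have
$W=O(\lambda^{10-c}n^{3/7})\le m$.

Now fix a power of two $s\le m$, and consider the merges of light groups with
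sizes in $[s,2s)$. Two of them \emph{interfere} if the sets $X(\cdot)$ of
their groups share a light switch. The groups $Q$ that have a given light
switch in $X(Q)$ contain at most $\lambda W/s$ such merges. So each merge
interferes with at most $\Delta\lambda W/s$ merges, itself included. We
greedily partition these merges into at most $\Delta\lambda W/s$
\emph{classes}, in each of which no two distinct merges interfere. We do this
for every such $s$.

A \emph{$p$-sample} of a set contains each of its elements independently with
probability $p$.

\begin{definition}[Threshold]
Let $f$ be a merge in a class $\calF$. Its \emph{threshold} $p_f$ is the
smallest $p\in\{1,2^{-1},\dots,2^{-2\lambda}\}$ such that a $p$-sample of
$\calF\setminus\{f\}$ contains a short backup of $f$ with probability at least
$1/2$. If there is no such $p$, then $p_f=2$.
\end{definition}

\begin{lemma}
\label{lem:thresholds}
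For some eligible color $i$, the thresholds of the $i$-demands sum to
$O(\lambda^{20-2c})$.
\end{lemma}

\begin{proof}
Fix a class $\calF$ with sizes in $[s,2s)$. Note that $2s\le2k\le n$ and
$\sqrt{s/h}\le m^{1/3}$. By \autoref{lem:kikuchi}, there is
$N=O(\lambda s\,m^{1/3})$ such that, in any subset of $\calF$, fewer than $N$
merges lack a short backup within that subset.

Apply this to a $p$-sample of $\calF$, where
$p\in\{1,2^{-1},\dots,2^{-2\lambda}\}$. A merge $f$ with $p_f>p$ is sampled
and lacks a short backup in the sample with probability at least $p/2$. Hence
at most $2N/p$ merges of $\calF$ have $p_f>p$. In particular, those with
$p_f=2p$ contribute at most $4N$ to the sum of thresholds. Those with
$p_f=2^{-2\lambda}$ contribute at most $1$. Therefore
$\sum_{f\in\calF}p_f=O(\lambda^2s\,m^{1/3})$.

There are at most $\lambda$ values of $s$, each with at most
$\Delta\lambda W/s$ classes. So all thresholds sum to
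$O(\Delta\lambda^4Wm^{1/3})$. Every merge is a demand for at most $\lambda$
colors, and at least $R/2$ colors are eligible. For one of them, the sum is
$O(\Delta\lambda^5Wm^{1/3}/R)=O(\lambda^{20-2c})$.
\qed
\end{proof}

\begin{lemma}
\label{lem:sampling}
Some color $i$ satisfies the assumptions of \autoref{lem:realize} with the
above $W$ and with $D=24h\lambda^2W$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(6\lambda\Delta)$ and
$\theta=\gamma^2/(6\lambda)=\Theta(\lambda^{-13})$. By
\autoref{lem:thresholds}, for large $c$ there is an eligible color $i$ whose
demands have thresholds summing to at most~$\theta$.

Turn each light switch on independently with probability $\gamma$, and leave
all other switches off. A light group is then active with probability at least
$\gamma^2(1-\gamma)^\Delta\ge\gamma^2/2$. Independently of the switches and of
one another, the merges are \emph{offered} to $i$-demands: each merge goes to
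at most one of them, and to the demand $f$ with probability $p_f/\theta$. Let
$\calA$ be the family of active groups without color $i$. These groups are
pairwise disjoint.

Fix an $i$-demand $f$ and let $\calF$ be its class. The switch of color $i$ is
light, and no two merges of $\calF$ interfere. This has two consequences.
First, no merge of $\calF\setminus\{f\}$ belongs to a group with color $i$.
Second, the groups of these merges are active independently of one another.
Thus each merge of $\calF\setminus\{f\}$, independently, both belongs to a
group of $\calA$ and is offered to $f$ with probability at least
\[
  (\gamma^2/2)\cdot p_f/\theta=3\lambda\,p_f.
\]
The set of such merges stochastically dominates the union of $3\lambda$
independent $p_f$-samples of $\calF\setminus\{f\}$. Since $p_f\le\theta<1$,
each of these samples contains a short backup of $f$ with probability at least
$1/2$. So the set contains one except with probability at most
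$2^{-3\lambda}$.

Next, fix a bundle. It is met by at most $L\lambda\Gamma=3\lambda^2\Delta$
groups, and the expected number of those whose own switch is on is at most
$\lambda/2$. By the Chernoff bound, except with probability at most
$2^{-3\lambda}$, fewer than $3\lambda$ active groups meet the bundle. In that
case, by (G3), they meet at most $3\lambda^2$ of its parts.

There are at most $\lambda n$ demands and at most $\lambda n$ bundles, and
$2\lambda n\cdot2^{-3\lambda}<1$. So for some outcome none of these failures
occurs. The resulting backups are disjoint, as no merge is offered twice. The
backup of $f$ has at most $12h\lambda$ merges, each of size less than twice
that of $f$. The sizes of the $i$-demands sum to at most $\lambda W$, which
gives the bound on $D$.
\qed
\end{proof}

\begin{corollary}
\label{cor:repair}
For a sufficiently large absolute constant $c$, the number
$R=\lceil\lambda^c\sqrt n\cdot m^{1/6}\rceil$ is a repair bound.
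\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:realize} and~\ref{lem:sampling}, there are a color $i$ and
a valid mapping $y$ that splits no atom and keeps each line of color $i$ in
one cluster, with
\[
  \dist(x_i,y)\le2W+24h\lambda^2W
  =O(\lambda^{12-c}\cdot\sqrt n\cdot m^{1/6})\le R.
\]
If $x_j(u)=x_j(v)$ for all $j\ne i$, then $u$ and $v$ lie in one atom or on
one line of color~$i$. In both cases $y(u)=y(v)$.
\qed
\end{proof}

\subsection{Competitive Ratio}

We run \CENTER with the repair bound from \autoref{cor:repair} and apply
\autoref{lem:ratio}. Since $m^{1/6}=\min\{k^{1/6},n^{1/14}\}$, we arrive at
the main result.

\begin{theorem}
For all $k,\ell\ge2$ and $n=k\cdot\ell$, the deterministic algorithm \CENTER,
which uses no resource augmentation, has competitive ratio at most
\[
  \min\bigl\{n^{11/7},\;k^{5/3}\ell^{3/2}\bigr\}\cdot\log^{O(1)}n
\]
for online balanced graph repartitioning.
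\end{theorem}

\begin{thebibliography}{99}

\bibitem{AvBLPS20}
Avin, C., Bienkowski, M., Loukas, A., Pacut, M., Schmid, S.: Dynamic balanced
graph partitioning. SIAM J. Discrete Math. \textbf{34}(3), 1791--1812 (2020)

\bibitem{AvLoPS16}
Avin, C., Loukas, A., Pacut, M., Schmid, S.: Online balanced repartitioning.
In: Proc. DISC, pp. 243--256 (2016)

\bibitem{BaBiET26}
Basiak, M., Bienkowski, M., Even, G., Tatarczuk, A.: Online bisection with
ring demands. arXiv:2602.10337 (2026)

\bibitem{BBKRSV21}
Bienkowski, M., B\"ohm, M., Kouteck\'y, M., Rothvo\ss, T., Sgall, J.,
Vesel\'y, P.: Improved analysis of online balanced clustering. In: Proc. WAOA
(2021). arXiv:2107.00145

\bibitem{BieSch24}
Bienkowski, M., Schmid, S.: An improved subquadratic bound for online
bisection. arXiv:2305.01420. Preliminary version in Proc. STACS (2024)

\bibitem{ErdRad60}
Erd\H{o}s, P., Rado, R.: Intersection theorems for systems of sets. J. London
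Math. Soc. \textbf{35}, 85--90 (1960)

\bibitem{ErdSar92}
Erd\H{o}s, P., S\'ark\"ozy, A.: Arithmetic progressions in subset sums.
Discrete Math. \textbf{102}(3), 249--264 (1992)

\bibitem{GuKoMa22}
Guruswami, V., Kothari, P.K., Manohar, P.: Algorithms and certificates for
Boolean CSP refutation: smoothed is no harder than random. In: Proc. STOC
(2022). arXiv:2109.04415

\bibitem{HaLiWa94}
Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting $\{0,1\}$-functions
on randomly drawn points. Inf. Comput. \textbf{115}(2), 248--292 (1994)

\bibitem{Haxell01}
Haxell, P.E.: A note on vertex list colouring. Combin. Probab. Comput.
\textbf{10}(4), 345--347 (2001)

\bibitem{HeNeRS21}
Henzinger, M., Neumann, S., R\"acke, H., Schmid, S.: Tight bounds for online
graph partitioning. In: Proc. SODA, pp. 2799--2818 (2021)

\bibitem{HerWar98}
Herbster, M., Warmuth, M.K.: Tracking the best expert. Mach. Learn.
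\textbf{32}(2), 151--178 (1998)

\bibitem{HKMMS24}
Hsieh, J.-T., Kothari, P.K., Mohanty, S., Munh\'a Correia, D., Sudakov, B.:
Small even covers, locally decodable codes and restricted subgraphs of
edge-colored Kikuchi graphs. arXiv:2401.11590 (2024)

\bibitem{LitWar94}
Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Inf. Comput.
\textbf{108}(2), 212--261 (1994)

\bibitem{PaPaSc21}
Pacut, M., Parham, M., Schmid, S.: Optimal online balanced graph partitioning.
In: Proc. INFOCOM, pp. 1--9 (2021)

\bibitem{RaScZa23}
R\"acke, H., Schmid, S., Zabrodin, R.: Polylog-competitive algorithms for
dynamic balanced graph partitioning for ring demands. In: Proc. SPAA (2023).
arXiv:2304.10350

\bibitem{RajWas22}
Rajaraman, R., Wasim, O.: Improved bounds for online balanced graph
re-partitioning. In: Proc. ESA (2022)

\end{thebibliography}

\end{document}
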